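# ICE-BeeM Without Labels: Identifiable Conditional Energy-Based Models with a Hidden Conditioning Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory of conditional energy-based models assumes that the conditioning variable is observed. We show that it can be hidden. Suppose that it follows a stationary Markov chain, on an arbitrary state space, whose functions are all positively correlated from one step to the next. Then the unlabeled observations determine the conditional distributions and their dynamics, among all hidden Markov models with this property. The features of a conditional energy-based model are therefore identifiable without labels, as are the components of Independently Modulated Component Analysis. We then determine how many observations must be seen together. For reversible chains, four consecutive observations suffice in a class of networks with universal approximation capability, whatever the number of features, and three do not. For $n$ bounded features and groups of samples sharing a context, the sharp group size is $2n+2$, or $2n+1$ if $n$ is known, unless some combination of the features takes finitely many values. Finally, we prove Hölder stability for contexts that stay unchanged with probability above one half.

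## 1 Introduction

A learned representation can be interpreted only if the data determine it. For nonlinear models this usually fails (Hyvärinen and Pajunen, 1999). The most successful remedy is to condition on an auxiliary variable, such as a class, a task or a time segment (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020a).

Khemakhem et al. (2020b) gave this idea a very general form. In their model, ICE-BeeM, the energy is a dot product between features of the data and features of the conditioning variable. The features may be dependent and may outnumber the observed coordinates, so the model is a universal approximator. They are nevertheless unique up to an affine map.

That theory starts from the conditional distributions $p(x|y)$, and so it requires supervision. In many intended applications, the context $y$ is a brain state, a recording condition or the identity of a task, and nobody has recorded it. Known ways of hiding it give up much of the generality of ICE-BeeM. They assume finitely many contexts, independent components, additive noise, or the injectivity of certain integral operators.

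Our first contribution replaces observation of the context by a single condition on its dynamics, which we call *persistence*. Under this condition, the unlabeled sequence determines the conditional distributions. Nothing is assumed about the form of these distributions, in the true model or in the learned one. Weak and strong identifiability of ICE-BeeM follow.

Our second contribution uses the dot-product form of the energy to show that a few observations, seen together, already carry all this information. We find the exact number for a universal class of networks, and the exact worst case over bounded features.

Finally, we show that an approximate fit gives approximately correct features, with constants that do not depend on the size of the learned model.

## 2 Conditional energy-based models with a hidden context

This section states the model and the results. The proofs are in the Appendix.

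### 2.1 Model definition

All spaces are standard Borel. A *hidden-context model* consists of a stationary Markov chain $(y_t)_{t\ge1}$ and a measurable family of distributions $p(\cdot|y)$ on a space $\mathcal X$. Given the chain, the observations $x_t$ are independent, with
$$x_t\sim q_t:=p(\cdot\,|y_t).$$
Only the $x_t$ are seen. If the chain is ergodic, one infinite trajectory reveals their law. If it is constant, we think of the data as independent *groups* of samples, each with its own context, as in few-shot transfer learning.

The model is an *ICE-BeeM with $n$ features* if $p(\cdot|y)=p_{g(y)}$, where
$$p_g(dx)=\frac{\exp\big(f(x)^Tg\big)}{Z(g)}\,\mu(dx). \tag{1}$$
Here $f$ and $g$ are measurable maps into $\mathbb R^n$, and $\mu$ is an unknown $\sigma$-finite base measure. Khemakhem et al. (2020b) take Lebesgue measure and the opposite sign for $g$.

The model is *minimal* if neither $f(x)$ nor $g(y)$ is almost surely confined to an affine hyperplane. The condition on $g$ is the almost-sure form of their variability assumption. We write $\mathcal F\subset\mathbb R^n$ for the support of the law of $f(x)$, and $\mathcal F^{+r}$ for the set of sums of $r$ points of $\mathcal F$.

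### 2.2 Identifiability

The names of hidden states cannot be recovered. The most one can ask for is the following.

**Definition 1 (Equivalence).** Two hidden-context models are *equivalent* if their processes of conditional distributions $(q_t)_{t\ge1}$ have the same law.

The states of two equivalent models can be coupled so that $p(\cdot|y)=p'(\cdot|y')$ almost surely. This is the equality from which proofs with an observed auxiliary variable begin, with $(y,y')$ in the role of the label.

**Definition 2 (Persistence).** A model is *persistent* if $\mathbb E[h(y_1)h(y_2)]>0$ for every real square-integrable $h$ that is not almost surely zero.

The following contexts are persistent (Appendix A).

- **(a)** Any stationary chain that, from every state, stays where it is with probability at least $\alpha>1/2$. This covers constant contexts, and switching among a continuum of regimes at unknown times.
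- **(b)** Any reversible Markov process with a strongly continuous semigroup, sampled at equal intervals. Langevin diffusions are an example.
- **(c)** Any stationary process with càdlàg paths, Markov or not, sampled at the unrecorded times of an independent Poisson process. The state is the path seen from the current sampling time.

The map $y\mapsto p(\cdot|y)$ need not be injective, so any function of such a context is also allowed.

#### 2.2.1 Identifiability from an unlabeled sequence

Our main result has no assumption besides persistence.

**Theorem 1.** *If two persistent hidden-context models give the same law to $(x_t)_{t\ge1}$, then they are equivalent.*

The two state spaces may differ, and either may be infinite-dimensional. The observations may be as coarse as one bit per step.

The strict inequality in Definition 2 is needed. In any persistent model, take $(y_t,x_t)$ as a new state and let it emit $x_t$ deterministically. The observed law is unchanged, and the definition still holds with $\ge$ in place of $>$. The threshold in (a) is also sharp. An independent fair choice between two distributions at each step has $\alpha=1/2$, and cannot be told apart from their average.

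**Corollary 1 (Weak and strong identifiability).** *Suppose that two minimal persistent ICE-BeeMs give the same law to $(x_t)_{t\ge 1}$. Then they have the same number of features, and*
$$f(x)=Af'(x)+c\quad\text{almost surely} \tag{2}$$
*for an invertible matrix $A$ and a vector $c$. The process $g'(y'_t)$ has the law of $A^Tg(y_t)+e$ for a vector $e$. If both feature sets equal $\mathbb R_+^n$, then $A$ is a scaled permutation.*

#### 2.2.2 Identifiability from four observations

Theorem 1 uses arbitrarily long stretches of data. For an ICE-BeeM, a short window is often enough, even against competitors that are not energy-based. A model is *reversible* if $(y_1,y_2)$ and $(y_2,y_1)$ have the same law.

**Theorem 2.** *Consider a reversible persistent ICE-BeeM in which $g$ is injective. Assume one of the following:*

1. *The set $\mathcal F$ has non-empty interior.*
2. *The map $g$ is bounded, and no non-zero real-analytic function on $\mathbb R^n$ vanishes on $\mathcal F$.*

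*Then every reversible persistent hidden-context model with the same law of $(x_1,x_2,x_3,x_4)$ is equivalent to it.*

*Four is optimal. If the context is constant, $f$ and $g$ are bounded, and $q_1$ is not deterministic, then some inequivalent constant-context model has the same law of $(x_1,x_2,x_3)$.*

For a constant context, injectivity of $g$ is no restriction, since $g(y)$ can be taken as the state. Assumption 1 holds if $\mu$ has full support and $f$ is continuously differentiable with Jacobian of rank $n$ near one point. Assumption 2 covers overcomplete networks, as Section 2.3 shows.

#### 2.2.3 The sharp group size for arbitrary features

We now drop both assumptions. Call $f$ *partly discrete* if, for some $w\neq0$, the variable $w^Tf(x)$ almost surely lies in a finite set. The features of a minimal model are never partly discrete if they are continuous, $\mathcal X$ is connected and $\mu$ has full support.

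**Theorem 3.** *Let all contexts be constant. Consider a minimal ICE-BeeM with $n$ features, in which $f$ and $g$ are bounded. If $f$ is not partly discrete, then:*

1. *Every model with the same law on groups of size $2n+2$ is equivalent to it.*
2. *Every minimal ICE-BeeM with at most $n$ features, bounded $f'$ and $g'$, and the same law on groups of size $2n+1$ is equivalent to it.*

*For every $n\ge1$, neither number can be lowered.*

*If $f$ is partly discrete, and the law of $g(y)$ dominates a positive multiple of Lebesgue measure on some ball, then no finite group size determines the model.*

Thus a large collection of small unlabeled tasks determines both the shared features and the distribution of the tasks, although no single task can be estimated accurately.

### 2.3 An identifiable architecture with universal approximation capability

In this section $\mathcal X\subset\mathbb R^d$, and $\mu$ has full support. Consider networks
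$$f(x)=N\big(\tanh(W\xi(x)+b)\big) \tag{3}$$
with the following properties:

- The map $\xi$ is continuous, and it is affine and non-constant on some segment of $\mathcal X$. It may be a LeakyReLU network, or the identity.
- The map $N$ is real-analytic, and its Jacobian has rank $n$ somewhere. It may be a linear layer of full row rank.

**Proposition 1.** *For almost every $W$ and every $b$, no non-zero real-analytic function vanishes on the feature set of (3).*

*Moreover, let $\mathcal X$ be the closure of a bounded open set and let $y$ range over a compact Euclidean set. Then every continuous positive conditional density is a uniform limit of ICE-BeeMs with such features and with $g$ continuous and injective.*

One sigmoidal layer therefore makes Theorem 2 applicable for every $n$, even when $d=1$. Piecewise affine networks behave differently.

**Proposition 2.** *Consider a minimal ICE-BeeM, and let all contexts be constant.*

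1. *If $\mathcal F^{+m}$ has non-empty interior, then groups of size $2m+2$ determine it among all models. No boundedness is needed.*
2. *Suppose that $f$ is piecewise affine with finitely many pieces, and that the law of $g(y)$ dominates a positive multiple of Lebesgue measure on some ball. Then groups of size $k<n/d$ do not determine it.*

The hypothesis of the first part holds if there are interior points $x^1,\dots,x^m$, near which $f$ is continuously differentiable, such that
$$\operatorname{rank}\big[J_f(x^1),\dots,J_f(x^m)\big]=n. \tag{4}$$
When these Jacobians are in general position, $m=\lceil n/d\rceil$ will do.

### 2.4 Stability

Under (4), the features are identified stably. The chains need not be reversible.

**Theorem 4.** *Consider a minimal ICE-BeeM, and a second model with conditional distributions $e^{\theta(x,y')}\mu(dx)$. Assume:*

1. *The set $\mathcal X\subset\mathbb R^d$ is connected, and $f$ is bounded, continuous and satisfies (4). Put $k=2m+2$.*
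2. *In both models, the log-densities with respect to $\mu$ are bounded by $B$ in absolute value.*
3. *Both chains stay where they are with probability at least $\alpha>1/2$, from every state.*
4. *For all $t_1<\dots<t_k$, the two densities of $(x_{t_1},\dots,x_{t_k})$ with respect to $\mu^{\otimes k}$ differ everywhere by at most $\varepsilon\in(0,1)$.*

*Put $\beta=2(1-\alpha)$ and*
$$\gamma=\frac{\log(1/\beta)}{\log(1/\beta)+(k-1)\log2},$$
*with $\gamma=1$ if $\alpha=1$. Then there are functions $G(y')\in\mathbb R^n$ and $c(y')\in\mathbb R$ such that*
$$\sup_x\ \mathbb E\,\big|\theta(x,y')-f(x)^TG(y')-c(y')\big|^2\le C\varepsilon^\gamma. \tag{5}$$
*If the second model is a minimal ICE-BeeM, with any number of features, then for some matrix $A$ and vector $c_0$,*
$$\sup_x\|f(x)-Af'(x)-c_0\|\le C\varepsilon^{\gamma/2}. \tag{6}$$
*The constant $C$ depends only on the first model and on $B$.*

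Inequality (5) says that a learner which fits the unlabeled data has nearly a dot-product energy, with the true features. Its exponent is optimal for $\alpha=1$ (Appendix E).

## 3 Independently modulated component analysis without labels

**Model definition.** In Independently Modulated Component Analysis (IMCA; Khemakhem et al., 2020b), we observe $x=h(z)$ for an injective measurable map $h$, and
$$p(z|y)\propto\mu_0(z)\exp\Big(\sum_iT_i(z_i)^T\lambda_i(y)\Big).$$
The positive base density $\mu_0$ is arbitrary, so the components may be dependent. This is the model (1) with $f=T\circ h^{-1}$ and $g=\lambda$.

**Identifiability.** The results above apply when the modulating variable is hidden.

**Corollary 2.** *If two minimal persistent IMCA models give the same law to $(x_t)_{t\ge1}$, then $T(z)=AT'(z')+c$ with $A$ invertible.*

*If $T_i(z_i)=(z_i,z_i^2)$ in both models, then $z'_i=a_iz_{\sigma(i)}+c_i$ for a permutation $\sigma$ and non-zero scalars $a_i$. For constant contexts, groups of six samples suffice for this conclusion.*

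## 4 Relation to previous work

The identifiability results of Khemakhem et al. (2020a,b) and Roeder et al. (2021), and the unifying framework of Yi et al. (2026), condition on an observed variable. So do the stability bounds of Nielsen et al. (2026). Our step from equivalence to (2) is the argument of Khemakhem et al. (2020b).

Hälvä and Hyvärinen (2020) proposed hiding the auxiliary variable in a Markov chain. They assume finitely many states, conditionally independent sources and invertible mixing. Hälvä et al. (2021) allow richer dynamics but require independent component processes. Kivva et al. (2022) need no dynamics, but use Gaussian mixtures and piecewise affine decoders. Affine identifiability has also been obtained within the class of exponential-family recognition-parametrised models (arXiv:2612.49199).

Hidden Markov models with finitely many states are well understood (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016). For general state spaces, Gassiat et al. (2020) treat additive noise. Hu and Schennach (2008) and Hu and Shum (2012) assume injectivity of conditional expectation operators in every model compared. Under such assumptions three measurements can suffice, and persistence is not needed. To our knowledge, Theorem 1 is the first result that leaves both the state space and the emissions unrestricted while allowing non-trivial dynamics. For a constant context it reduces to the uniqueness part of de Finetti's theorem.

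The closest work to Theorems 2 and 3 is Vandermeulen and Scott (2019). They show that a mixture of $\ell$ distributions is identified by groups of size $2\ell-1$, and determined among all finite mixtures by groups of size $2\ell$. These numbers fall to three and four for linearly independent components. Theorem 3 allows infinitely many components, with $n+1$ in the place of $\ell$. Its sharpness examples adapt their construction. Aliakbarpour et al. (2024) answer an analogous question for classifiers with a shared linear representation.

We borrow several ideas. Lemma 1 is an infinite-rank form of the flat extension argument for moment problems (Curto and Fialkow, 1996), combined with reflection positivity (Osterwalder and Schrader, 1973). The study of sigmoidal networks through asymptotics and analytic continuation goes back to Sussmann (1992) and Fefferman (1994). Theorem 4 combines the Darmois–Koopman–Pitman argument with the stability of Cauchy's equation (Hyers, 1941).

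## 5 Conclusion

A persistent conditioning variable need not be observed for a conditional energy-based model to be identifiable. With reversible dynamics, four observations determine the whole model in a universal class of networks. For groups and $n$ bounded features that are not partly discrete, the worst case is exactly $2n+2$.

These results have limits. Contexts drawn independently at each step are not persistent, and oscillating contexts sampled at equal intervals need not be. The proofs under Assumption 2 of Theorem 2, and those of Theorem 3, use analytic continuation and give no rates. We do not analyze a training algorithm.

## Broader Impact

This work is theoretical. It implies that deleting a label, such as a user identity, does not always hide the distributions attached to it if the order or grouping of the records is kept.

---

# Appendix

The proofs are arranged as follows:

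- Section A: Theorem 1 and the two corollaries.
- Section B: Theorem 2.
- Section C: Theorem 3.
- Section D: the two propositions.
- Section E: Theorem 4.

## A Identifiability from an unlabeled sequence

Let $\nu$ be the law of $y_1$. The transition operator $Kh(y)=\mathbb E[h(y_2)|y_1=y]$ is a contraction on the real Hilbert space $L^2(\nu)$. Persistence says that $\langle h,Kh\rangle>0$ for all $h\ne0$.

For a bounded measurable $\phi$ on $\mathcal X$, let $M_\phi$ be multiplication by the bounded function $y\mapsto\int\phi\,dp(\cdot|y)$. The Markov property and conditional independence give
$$\mathbb E\big[\phi_1(x_1)\cdots\phi_k(x_k)\big]=\langle1,M_{\phi_1}KM_{\phi_2}\cdots KM_{\phi_k}1\rangle. \tag{7}$$
Mixed moments of the variables $\int\phi\,dq_t$ obey the same formula, except that several operators $M_\phi$ may be adjacent. Our task is to recover these words from those in (7).

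### A.1 Proof of Theorem 1

On $L^2(\nu)\oplus L^2(\nu')$, put $\mathbf K=K\oplus K'$ and $\mathbf M_\phi=M_\phi\oplus M'_\phi$. Let $\mathcal N$ be the closed span of the vectors
$$\mathbf M_{\phi_1}\mathbf K\mathbf M_{\phi_2}\cdots\mathbf K\mathbf M_{\phi_k}(1,1),\qquad k\ge1.$$
This space contains $(1,1)$. By (7), equality of the observed laws means that $(1,-1)\perp\mathcal N$.

**Step 1.** By construction, $\mathbf M_\phi\mathbf K\mathcal N\subset\mathcal N$ for every $\phi$. Taking $\phi=1$ gives $\mathbf K\mathcal N\subset\mathcal N$.

**Step 2.** The subspace $\mathbf K\mathcal N$ is dense in $\mathcal N$. Indeed, let $e=(h,h')\in\mathcal N$ be orthogonal to it. Then
$$0=\langle e,\mathbf Ke\rangle=\langle h,Kh\rangle+\langle h',K'h'\rangle,$$
and persistence forces $e=0$.

**Step 3.** Since $\mathbf M_\phi$ is bounded, Steps 1 and 2 give
$$\mathbf M_\phi\mathcal N=\mathbf M_\phi\overline{\mathbf K\mathcal N}\subset\overline{\mathbf M_\phi\mathbf K\mathcal N}\subset\mathcal N.$$

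**Conclusion.** Every word in $\mathbf K$ and the $\mathbf M_\phi$ maps $(1,1)$ into $\mathcal N$, and hence to a vector orthogonal to $(1,-1)$. So all mixed moments of the variables $\int\phi\,dq_t$ agree in the two models. These variables are bounded, so their joint laws agree. They generate the $\sigma$-field on sequences of probability measures, so the models are equivalent. ∎

**Proof under other assumptions.** In Step 2, $e$ is orthogonal to $\mathbf K^je$ for every $j\ge1$. Taking $j=2$ shows that the theorem also holds among reversible chains with injective $K$. By the Cayley–Hamilton theorem, it also holds among finite chains with invertible transition matrices.

### A.2 The three examples are persistent

(a) Write $K=\alpha I+(1-\alpha)K_0$, where $K_0$ is a Markov kernel preserving $\nu$. Then $\langle h,Kh\rangle\ge(2\alpha-1)\|h\|^2$.

(b) Here $K=e^{-H}$ for a non-negative self-adjoint operator $H$. The spectral theorem gives strict positivity.

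(c) Let $U_s$ be the unitary group induced by shifting the path, and rescale time so that the Poisson rate is one. Then $K=\int_0^\infty e^{-s}U_s\,ds$. If $\sigma_h$ is the spectral measure of $h\neq 0$, then $\langle h,Kh\rangle=\int(1+\omega^2)^{-1}\sigma_h(d\omega)>0$.

### A.3 Proofs of Corollaries 1 and 2

By Theorem 1, $q_1$ and $q_1'$ have the same law. Draw $q$ from this law, then draw $y$ and $y'$ from their conditional laws given $q$. With $g=g(y)$ and $g'=g'(y')$, we have $p_g=p'_{g'}$ almost surely. In particular, $\mu$ and $\mu'$ have the same null sets.

By minimality, there are $n+1$ such pairs $(g_i,g'_i)$ with $g_0,\dots,g_n$ affinely independent. Taking logarithms of density ratios gives
$$(g_i-g_0)^Tf(x)=(g'_i-g'_0)^Tf'(x)+\text{const}\quad\text{almost surely}. \tag{8}$$
Hence $f=Af'+c$. By symmetry, $f'$ is also an affine function of $f$. Minimality makes these two affine maps inverse to each other, which proves (2).

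Equation (8) holds for every matched pair $(g,g')$, so $g'-g_0'=A^T(g-g_0)$. The maps $g\mapsto p_g$ and $g'\mapsto p'_{g'}$ are measurable and injective. Equivalence therefore gives the claim about the processes.

An affine bijection of $\mathbb R^n_+$ onto itself fixes the vertex and permutes the extreme rays. It is thus a scaled permutation. This proves Corollary 1.

The first claim of Corollary 2 is (2). For the second, both $z'_i$ and its square are almost surely equal to polynomials in the span of $1$, the $z_j$ and the $z_j^2$. Since $z$ has a density, the second polynomial is identically the square of the first. The first therefore has degree at most one. Its square has no cross terms, so it involves at most one $z_j$. Invertibility of $A$ makes the resulting map a scaled permutation.

Finally, the map $(z,\tilde z)\mapsto(z_i+\tilde z_i,\ z_i^2+\tilde z_i^2)_i$ has full rank wherever $z_i\neq\tilde z_i$ for all $i$. So Proposition 2 applies with $m=2$, and groups of six give equivalence. ∎

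## B Identifiability from a finite window

### B.1 Lemmas

For a reversible persistent model, $K$ is self-adjoint and positive. Its square root is injective, has dense range, and fixes the constant $1$. The operators $S_\phi=K^{1/2}M_\phi K^{1/2}$ are bounded and self-adjoint, and (7) becomes
$$\mathbb E\big[\phi_1(x_1)\cdots\phi_k(x_k)\big]=\langle1,S_{\phi_1}\cdots S_{\phi_k}1\rangle. \tag{9}$$
Let $V_r$ be the span of the vectors $S_{\phi_1}\cdots S_{\phi_j}1$ with $0\le j\le r$.

**Lemma 1.** *Suppose that two reversible persistent models agree on $2r+2$ consecutive observations, and that $V_r$ is dense in $L^2(\nu)$ for the first. Then they are equivalent.*

*Proof.* By self-adjointness and (9), the inner product of two generators of $V_{r+1}$ is an expectation involving at most $2r+2$ consecutive observations. The rule
$$U\,S_{\phi_1}\cdots S_{\phi_j}1=S'_{\phi_1}\cdots S'_{\phi_j}1,\qquad 0\le j\le r+1,$$
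therefore defines a linear isometry on $V_{r+1}$. It extends by density to an isometry $U:L^2(\nu)\to L^2(\nu')$.

We have $US_\phi=S'_\phi U$ on $V_r$, and hence everywhere by continuity. Since $U1=1$, the rule above holds for words of every length. Taking inner products with $U1$ shows that (9) agrees in the two models for all $k$. Theorem 1 applies. ∎

**Lemma 2.** *Let $P$ be the law of $g(y)$ in (1). Assume either that $\mathcal F^{+r}$ has non-empty interior, or that $g$ is bounded and no non-zero real-analytic function vanishes on $\mathcal F^{+r}$. Then the functions $g\mapsto\prod_{i=1}^r\int\phi_i\,dp_g$ span a dense subspace of $L^2(P)$.*

*Proof.* Let $h\in L^2(P)$ be orthogonal to these functions. The finite signed measure $\int h(g)\,p_g^{\otimes r}\,P(dg)$ vanishes on rectangles, so it is zero. Its density with respect to $\mu^{\otimes r}$ is $E\big(\sum_if(x_i)\big)$, where
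$$E(s)=\int e^{s^Tg}\,h(g)\,Z(g)^{-r}\,P(dg).$$
By Tonelli's theorem, this integral converges absolutely for almost every $(x_1,\dots,x_r)$. Every point of $\mathcal F^{+r}$ is therefore a limit of points at which $E$ converges absolutely and vanishes.

In the first case, take an open ball in $\mathcal F^{+r}$. The domain of absolute convergence is convex and dense in this ball, so it contains the ball. There $E$ is continuous, and thus zero.

In the second case, $Z$ is bounded away from zero on bounded sets, because $Z(g)\ge e^{-R\|g\|}\mu(\|f\|\le R)$ for every $R$. So $E$ is real-analytic on $\mathbb R^n$. It vanishes on $\mathcal F^{+r}$, and thus everywhere.

A signed measure whose Laplace transform converges absolutely and vanishes on an open set is zero. In both cases, $h=0$. ∎

### B.2 Proof of Theorem 2

Since $g$ is injective, we may identify $L^2(\nu)$ with $L^2(P)$. By Lemma 2 with $r=1$, the vectors $M_\phi1$ span a dense subspace. So do the vectors $S_\phi1=K^{1/2}M_\phi1$, because $K^{1/2}$ is bounded with dense range. Lemma 1 with $r=1$ proves the first claim.

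For the second, draw $g,\tilde g$ independently from $P$. Let $\tau$ be an independent symmetric variable whose square is $1-c$ or $1+c$ with equal probabilities. Use $(g,\tilde g,\tau)$ as a constant context, with conditional distribution
$$q=\tfrac12(p_g+p_{\tilde g})+\tfrac\tau2(p_g-p_{\tilde g}).$$
The density ratios $dp_g/dp_{\tilde g}$ are uniformly bounded. So $q$ is a probability measure for small $c>0$. For $c=0$ the model is equivalent to the original one.

The law of three observations depends on $\tau$ only through its first three moments. These are $0,1,0$ for every $c$. However, $\mathbb E\tau^4=1+c^2$. For a measurable set $D$, the moment $\mathbb E\,q(D)^4$ therefore exceeds its value at $c=0$ by
$$\tfrac{c^2}{16}\,\mathbb E\big(p_g(D)-p_{\tilde g}(D)\big)^4.$$
This is positive for some $D$, since $q_1$ is not deterministic. ∎

## C The sharp group size

Throughout this section the context is constant. We take $g$ as the state, so that $\nu=P$ and $K=I$.

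### C.1 Lemmas

We use two standard facts from analytic geometry (Łojasiewicz, 1965). First, the ring of convergent real power series is Noetherian. Second, the curve selection lemma holds: if $z$ is in the closure of a semianalytic set $S$, then some real-analytic arc $\gamma:(-1,1)\to\mathbb R^N$ has $\gamma(0)=z$ and $\gamma((0,1))\subset S$.

**Lemma 3.** *Let $\mathcal W\subset\mathbb R^N$ be bounded and non-empty. There are a linear subspace $V$, of some dimension $\ell$, and a point $c$ such that:*

1. *The set $w^T\mathcal W$ is finite for every $w\perp V$.*
2. *Every real-analytic function on $\mathbb R^N$ that vanishes on $\mathcal W^{+\ell}$ vanishes on $c+V$.*

*Here $\mathcal W^{+0}=\{0\}$.*

*Proof.* Let $\mathcal I$ be the set of real-analytic functions on $\mathbb R^N$ that vanish on $\mathcal W$, and let $\widehat{\mathcal W}$ be their common zero set. Let $V$ be the span of all velocity vectors of analytic arcs in $\widehat{\mathcal W}$.

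Suppose that $w^T\mathcal W$ is infinite. By boundedness, there are points $z_j\in\mathcal W$ converging to some $z$, with $w^T(z_j-z)\ne0$. The ideal generated by the germs of $\mathcal I$ at $z$ is generated by finitely many $E_1,\dots,E_p\in\mathcal I$. Apply curve selection at $z$ to
$$\{s:\ E_1(s)=\dots=E_p(s)=0,\ \ w^T(s-z)\ne0\}.$$
For every $E\in\mathcal I$, the resulting arc satisfies $E(\gamma(t))=0$ for small $t>0$, and hence for all $t$ by analyticity. So $\gamma$ lies in $\widehat{\mathcal W}$. As $w^T\gamma$ is not constant, $w$ is not orthogonal to $V$. This proves the first claim.

For the second, choose arcs $\gamma_1,\dots,\gamma_\ell$ in $\widehat{\mathcal W}$, parametrized so that their velocities at $0$ form a basis of $V$. Put $c=\sum_i\gamma_i(0)$. Suppose that $E$ vanishes on $\mathcal W^{+\ell}$. Replacing one summand at a time shows that it vanishes on $\widehat{\mathcal W}^{+\ell}$. The map $(t_i)\mapsto\sum_i\gamma_i(t_i)$ takes values in $c+V$, and covers a neighborhood of $c$ there by the inverse function theorem. By analyticity, $E$ vanishes on $c+V$. ∎

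**Lemma 4.** *Consider a minimal ICE-BeeM in which $P$ dominates a positive multiple of Lebesgue measure on an open ball. If $\mathcal F^{+k}$ lies in finitely many affine hyperplanes, then some inequivalent model has the same law on groups of size $k$.*

*Proof.* Let $D$ be a non-zero polynomial vanishing on these hyperplanes. Take a non-zero smooth function $\chi$ with compact support in the ball, and put $\zeta=D(-\partial)\chi$. Integration by parts gives
$$\int e^{s^Tg}\zeta(g)\,dg=D(s)\int e^{s^Tg}\chi(g)\,dg.$$
So $\zeta\neq0$, and its Laplace transform vanishes on $\mathcal F^{+k}$.

The convex function $Z$ is finite almost everywhere on the ball, so it is finite and continuous there. For small $\delta>0$, the measure $P'=P+\delta Z^k\zeta\,dg$ is non-negative. It gives the same measure on groups of size $k$, and in particular has total mass one. Since $P'\ne P$ and $g\mapsto p_g$ is injective, the models are inequivalent. ∎

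### C.2 Proof of Theorem 3

**Groups of size $2n+2$.** Apply Lemma 3 to $\mathcal F$. Since $f$ is not partly discrete, $V=\mathbb R^n$. So no non-zero real-analytic function vanishes on $\mathcal F^{+n}$. Lemmas 2 and 1, with $r=n$, prove the claim.

**Groups of size $2n+1$.** Put $k=2n+1$, and let the second model have $n'\le n$ features. Define
$$\varphi(u)=\log\int e^{u^Tg}Z(g)^{-k}P(dg),$$
and define $\psi$ in the same way for the second model. By boundedness and minimality, both functions are real-analytic everywhere and have positive definite Hessians.

Equality of the laws of one observation shows that $a=\log(d\mu/d\mu')$ exists and is bounded. Let $\mathcal W\subset\mathbb R^{n+1+n'}$ be the support of the law of $(f(x),a(x),f'(x))$. Equality on groups of size $k$ says that
$$\Theta(u,t,v)=\varphi(u)+t-\psi(v)$$
vanishes on $\mathcal W^{+k}$.

Take $V,\ell,c$ from Lemma 3. Since $\ell\le n+1+n'\le k$, we obtain
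$$\Theta=0\quad\text{on }c+w_0+V,\qquad\text{for every }w_0\in\mathcal W^{+(k-\ell)}. \tag{10}$$
Let $(u,t,v)\in V$. If $u=0$, then (10) makes $\psi$ affine along a line with direction $v$. This forces $v=0$, and then $t=0$. In the same way, $v=0$ forces $u=0$. Also, $V$ projects onto the $u$-space, by the first part of Lemma 3 and because $f$ is not partly discrete. Hence $\ell=n=n'$ and
$$V=\{(u,\ b^Tu,\ Au):u\in\mathbb R^n\}$$
for a vector $b$ and an invertible matrix $A$.

As $k-\ell\ge1$, we may let one summand $(u_1,t_1,v_1)$ of $w_0$ range over $\mathcal W$ and fix the others. Then (10) gives constants $c_1,c_2,c_3$ such that, for all $u$,
$$\varphi(u+c_1)+b^Tu+(t_1-b^Tu_1)+c_2=\psi\big(Au+(v_1-Au_1)+c_3\big).$$
Differentiate in $u$. Since $\nabla\psi$ is injective, $v_1-Au_1$ is constant on $\mathcal W$. It follows that $t_1-b^Tu_1$ is constant as well.

Thus $f'-Af$ and $a-b^Tf$ are constant, which gives $p'_{g'}=p_{A^Tg'-b}$. The second model is therefore a mixture of the $p_g$, with some boundedly supported law $P''$. The Laplace transform of $Z^{-k}(P-P'')$ vanishes on $\mathcal F^{+k}$, which contains a translate of $\mathcal F^{+n}$. It vanishes identically, so $P=P''$.

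**Sharpness.** On $[-1,1]$, consider the densities $\pi_i(x)=(1+s_ix)/2$ with $s_i=(i+1)/(2n+4)$, for $0\le i\le L\le2n+2$. Form one mixture from the even indices and one from the odd indices, with weights $2^{1-L}\binom Li$.

The $L$-th finite difference annihilates polynomials of degree less than $L$. Since $\prod_{j\le k}(1+sx_j)$ has degree at most $k$ in $s$, the two mixtures agree on groups of size $L-1$. They have no component in common, so they are inequivalent.

A mixture of $r+1$ of these densities is an ICE-BeeM with $r$ bounded features. Take one component as base measure, the log-ratios to it as features, and $g\in\{0,e_1,\dots,e_r\}$. The functions $s_i/(1+s_ix)$ have distinct poles, so no non-zero combination of the features is constant. The model is thus minimal and, by continuity, not partly discrete.

For $L=2n+1$, we obtain two models with $n$ features that agree on groups of size $2n$. For $L=2n+2$, we obtain models with $n$ and $n+1$ features that agree on groups of size $2n+1$.

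**Partly discrete features.** If $w^T\mathcal F$ is finite, so is $w^T\mathcal F^{+k}$ for every $k$. Lemma 4 applies. ∎

## D Architectures

### D.1 Proof of Proposition 1

Choose a segment $x(t)$ on which $\xi(x(t))=\xi_0+tv$, with $v\ne0$. For almost every $W$, the coordinates of $a=Wv$ are linearly independent over $\mathbb Q$. Fix such a $W$, and put $b'=W\xi_0+b$.

Let $E$ be real-analytic and vanish on $\mathcal F$. The analytic function $t\mapsto E(N(\tanh(at+b')))$ vanishes on an interval, and hence on $\mathbb R$. With $s_j=\operatorname{sign}a_j$, we have
$$\tanh(a_jt+b'_j)=s_j\frac{1-z_j(t)}{1+z_j(t)},\qquad z_j(t)=e^{-2s_jb'_j}\,e^{-2|a_j|t}.$$
Expand $E\circ N$ as a power series in the variables $z_j$ at $z=0$. For large $t$, substituting $z(t)$ gives an absolutely convergent series of exponentials whose sum is zero. The multi-index $\kappa$ contributes the decay rate $2\sum_j\kappa_j|a_j|$.

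These rates are distinct, and only finitely many lie below any bound. If some coefficient were non-zero, the slowest such term would dominate as $t\to\infty$. So all coefficients vanish. Thus $E\circ N$ vanishes on an open set, and hence everywhere. The image of $N$ has interior points, so $E=0$.

For the approximation claim, the Stone–Weierstrass theorem approximates $\log p(x|y)$ uniformly by a finite sum $\sum_if_i(x)g_i(y)$ of continuous functions, as in Khemakhem et al. (2020b). Append the coordinates of $y$ to $g$, and zeros to $f$, so that $g$ is injective. Approximate $f$ uniformly by a network with one hidden tanh layer (Cybenko, 1989), of width at least $n$. An arbitrarily small change gives the output matrix rank $n$ and puts $W$ in the full-measure set above. Uniform convergence of the energies implies uniform convergence of the normalized densities. ∎

### D.2 Proof of Proposition 2

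The first part follows from Lemmas 2 and 1 with $r=m$. For the second, $\mathcal F^{+k}$ lies in finitely many affine subspaces of dimension at most $kd<n$, so Lemma 4 applies. ∎

## E Proof of Theorem 4

Constants $C$ may change from line to line. Assumption 2 and minimality imply that $g$ and $\log Z(g)$ are bounded. For a tuple $S$ of points of $\mathcal X$, write $f(S)$ and $\theta(S)$ for the sums over its entries. We regard $\theta(x)$ as an element of $L^2(\nu')$, whose norm we denote by $\|\cdot\|$.

**Step 1: extrapolation to a frozen context.** If the context were frozen, $k$ observations $S$ would have density $\Phi(f(S))$ in the first model and $D(S)$ in the second, where
$$\Phi(s)=\int e^{s^Tg}Z(g)^{-k}P(dg),\qquad D(S)=\mathbb E\,e^{\theta(S)}.$$
We claim that
$$\sup_S|D(S)-\Phi(f(S))|\le\delta:=C\varepsilon^\gamma. \tag{11}$$
For $\alpha=1$ this is Assumption 4. Otherwise, consider the signed kernel
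$$R_j=I-(I-K)^j=\sum_{i=1}^j(-1)^{i+1}\binom jiK^i.$$
Since $I-K=(1-\alpha)(I-K_0)$, the kernel $R_j-I$ has total variation norm at most $\beta^j$ from every state.

In the formula for the density of $k$ consecutive observations, replace each of the $k-1$ transitions by $R_j$. In each model, the result differs from the frozen density by at most
$$e^{kB}\big((1+\beta^j)^{k-1}-1\big)\le2^{k-1}e^{kB}\beta^j.$$
The result is also a linear combination of observed $k$-point densities. The coefficients are the same in both models, and their absolute values sum to at most $2^{j(k-1)}$. The left side of (11) is therefore at most
$$2^{j(k-1)}\varepsilon+2^ke^{kB}\beta^j.$$
Taking $j=\lceil\log(1/\varepsilon)/(\log(1/\beta)+(k-1)\log2)\rceil$ proves (11).

**Step 2: tuples with equal feature sums.** Let $S,S'$ be $(m+1)$-tuples with $f(S)=f(S')$. By (11),
$$\|e^{\theta(S)}-e^{\theta(S')}\|^2=D(S,S)-2D(S,S')+D(S',S')\le4\delta.$$
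Since $\theta\ge-B$, it follows that
$$\|\theta(S)-\theta(S')\|\le\eta:=2e^{(m+1)B}\sqrt\delta.$$

By (4), there are an open set $U\subset\mathbb R^n$ and a continuous map $\sigma:U\to\mathcal X^m$ with $f(\sigma(u))=u$. Put $\rho(u)=\theta(\sigma(u))$. Compare the tuples $(\sigma(u),x)$ and $(\sigma(u+f(x)-f(x')),x')$. Whenever both arguments of $\sigma$ lie in $U$, we get
$$\big\|\rho(u+f(x)-f(x'))-\rho(u)-\theta(x)+\theta(x')\big\|\le\eta. \tag{12}$$

**Step 3: $\rho$ is nearly affine.** Fix $u_0\in U$. A small vector $v$ is the sum of the $m$ small vectors $f(\sigma_i(u_0+v))-f(\sigma_i(u_0))$. Apply (12) once for each of them and add. For some $\tau>0$, depending only on $f$, and all $u,v\in[-\tau,\tau]^n$, this gives
$$\|\rho(u_0+u+v)-\rho(u_0+u)-\rho(u_0+v)+\rho(u_0)\|\le m\eta.$$
Define
$$G_i=\frac{\rho(u_0+\tau e_i)-\rho(u_0)}{\tau},\qquad R(u)=\rho(u_0+u)-\rho(u_0)-u^TG.$$
Then $|G_i|\le2mB/\tau$, $R(\tau e_i)=0$, and $\|R(u+v)-R(u)-R(v)\|\le m\eta$.

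Let $M=\sup_{0\le t\le\tau}\|R(te_i)\|$, which is finite. For $t\le\tau/2$, comparison with $R(2te_i)$ gives $\|R(te_i)\|\le(M+m\eta)/2$. For $t>\tau/2$, we have $\|R(te_i)\|\le\|R((\tau-t)e_i)\|+m\eta$. Hence $M\le3m\eta$. Adding coordinates one at a time gives $\|R\|\le4nm\eta$ on $[0,\tau]^n$.

**Step 4: proof of (5).** Use (12) at the center of the cube $u_0+[0,\tau]^n$. If $\|f(x)-f(x')\|_\infty\le\tau/2$, then
$$\big\|\theta(x)-\theta(x')-(f(x)-f(x'))^TG\big\|\le(8nm+1)\eta.$$
The set $f(\mathcal X)$ is bounded and connected. Covering it by finitely many open cubes of side $\tau/2$ shows that any $x$ is joined to a fixed $x_0$ by a bounded number of such steps. This proves (5), with $c=\theta(x_0)-f(x_0)^TG$.

**Step 5: proof of (6).** We first bound $\operatorname{Cov}(G)$ from below. For a unit vector $w$, take
$$S=(\sigma(u_0),x_0),\qquad S'=(\sigma(u_0+\tau w),x_0),$$
with feature sums $s$ and $s'=s+\tau w$. Put $\kappa=\exp(\tau w^T\mathbb EG)$. By (5) and the boundedness of $\theta$ and $G$,
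$$\|e^{\theta(S')}-\kappa e^{\theta(S)}\|^2\le C\big(\operatorname{Var}(w^TG)+\delta\big).$$
By (11), the left side is at least
$$\Phi(2s')-\frac{\Phi(s+s')^2}{\Phi(2s)}-(1+\kappa)^2\delta.$$
The difference of the first two terms is positive by the Cauchy–Schwarz inequality, because $w^Tg$ is not constant. It is continuous in $w$, so it is bounded below on the unit sphere. For small $\delta$, the matrix $\operatorname{Cov}(G)$ therefore has an inverse of norm at most $C$.

In an ICE-BeeM, $\theta(x)-\theta(x_0)$ equals $(f'(x)-f'(x_0))^Tg'$ plus a non-random term. Minimality then shows that $g'$ is bounded. Taking covariances with $G$ in (5) gives
$$\operatorname{Cov}(G)\,(f(x)-f(x_0))=\operatorname{Cov}(G,g')\,(f'(x)-f'(x_0))+O(\sqrt\delta),$$
uniformly in $x$. This proves (6) for small $\delta$. For larger $\delta$ it holds with $A=0$, since $f$ is bounded. ∎

**Optimality for $\alpha=1$.** Choose $n+1$ points with affinely independent features, and a further point $x^*$. Let $\zeta$ be bounded, vanish at the first $n+1$ points, and satisfy $\zeta(x^*)\ne0$ and $\int\zeta\,d\mu=0$. Add a fair sign to the constant context, and use the conditional distributions $p_g\pm\lambda\zeta\mu$ for small $\lambda>0$.

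Odd powers of $\lambda$ cancel in the observed densities, so $\varepsilon=O(\lambda^2)$. Some linear combination of evaluations at the $n+2$ points, with coefficient one at $x^*$, annihilates the constants and the features. Applied to $\theta$, it has size of order $\lambda$. The left side of (5) is therefore at least a constant times $\lambda^2$, for any $G$ and $c$.
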